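\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Give-and-Take Schedules under Random Sampling,\\ for Any Number of Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $m$ users downloads each of $n$ files independently with probability $p$. The users then trade under the give-and-take rule: two users may pool their files only if each holds a file that the other lacks. The aim is to maximize the number of users who end up with every downloaded file. Pananjady, Bagaria and Vaze gave approximation algorithms for polynomially many users, with ratios that grow with the degree of the polynomial. We give a randomized polynomial-time algorithm that finds an exactly optimal schedule with probability $1-O(n^{-1/100})$, uniformly over all $m$ and all $p\in(0,1)$. This schedule satisfies all but at most one of the users who downloaded anything. In contrast, for arbitrary initial sets, no deterministic polynomial-time algorithm has a constant approximation ratio unless $\mathrm{FPT}=\mathrm{W}[1]$.
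\end{abstract}

\section{Introduction}
Suppose that the $m$ users of a peer-to-peer network all want the same $n$ files. Downloads from the server are expensive and transfers between users are cheap, so each user downloads some files and trades for the rest. To exclude free riders, Aggarwal, Kuri and Vaze \cite{AKV} introduced the \emph{give-and-take} criterion, which allows an exchange only when both parties gain from it.

The order of the exchanges then matters, because a user who falls behind may be left with nothing to offer. We study the problem, posed by Pananjady, Bagaria and Vaze \cite{PBV}, of scheduling exchanges so that as many users as possible obtain all the files present in the group. The papers \cite{AKV,AK} treat other objectives, such as the total number of files held. They show that random pairing is asymptotically optimal for these as $m$ grows, when the initial sets are uniformly random of a given size.

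As in \cite{PBV}, each user downloads each file independently with probability $p$. The best guarantees we know of for this problem are those of \cite{PBV}, which hold with high probability as $n\to\infty$. If $p$ is tuned to $m$ and $n$, the approximation ratio is $2$ for $m=O(\log n)$, $1+\epsilon$ for $m=O(n)$, and $(1+z)/2+\epsilon$ for $m=O(n^z)$ with $z>1$. If $p$ is fixed in advance, the last two ratios become $2$ and $1+z$. For subexponential $m$ and fixed $p<1/2$, that paper shows that some schedule satisfies half the users, but gives no efficient way to find it.

We prove the following.
\begin{itemize}
\item For every $m$ and every $p\in(0,1)$, one randomized polynomial-time algorithm finds an optimal schedule with probability $1-O(n^{-1/100})$. The implied constant is absolute, and the algorithm is not told $p$. The schedule leaves out only the users who start with no files and, when parity forces it, one more user (Theorem~\ref{main}).
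\item As $n\to\infty$, at least $m-1$ users obtain all $n$ files with high probability if $n(1-p)^m\to0$ and $m(1-p)^n\to0$. For $m\ge2$, with high probability no schedule achieves this if either quantity tends to infinity (Corollary~\ref{threshold}).
\item For arbitrary initial sets, no deterministic polynomial-time algorithm has a constant, or even polylogarithmic, approximation ratio unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem~\ref{hard}).
\end{itemize}

We retain from \cite{PBV} the idea of working in groups whose size is comparable to the number of users needed to cover all files. Inside a group we use cyclic doubling, as in Kn\"odel's gossip scheme \cite{Kn}; the Polygon algorithm of \cite{AKV} is a slower cyclic scheme. The main change is that we stop the groups before they obtain every file, and choose the last exchanges by a matching across groups. For very large $m$ we also prepare users who can each complete an arbitrary leftover user holding a given file, in the spirit of the absorbing method \cite{RRS}.

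\section{Preliminaries}
\subsection{Notation}
\begin{enumerate}
\item $T$: the files on the server, with $|T|=n$.
\item $U=\{u_1,\dots,u_m\}$: the users. User $u_i$ starts with the set $C_i\subseteq T$.
\item $F_G=\bigcup_{u_i\in G}C_i$ for $G\subseteq U$. The \emph{achievable universe} is $F=F_U$.
\item $m_F$: the number of users with $C_i=F$. \ $m_A$: the number with $\emptyset\ne C_i\ne F$.
\item $V$: the \emph{proper} users, namely those with $\emptyset\ne C_i\ne T$. We put $N=|V|$ and $N'=2\lfloor N/2\rfloor$.
\end{enumerate}

\subsection{Problem Definition}
\begin{definition}[Random Sampling \cite{PBV}]
The events $f\in C_i$, for $f\in T$ and $1\le i\le m$, are independent and have a common probability $p\in(0,1)$. We write $q=1-p$.
\end{definition}

\begin{definition}[Exchange \cite{AKV}]
An exchange between users currently holding $X$ and $Y$ is \emph{legal} if $X\not\subseteq Y$ and $Y\not\subseteq X$. Afterwards both users hold $X\cup Y$.
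\end{definition}

A \emph{schedule} is a sequence of legal exchanges, and it is \emph{maximal} if it cannot be extended. It has at most $mn/2$ exchanges and involves only proper users. A user who holds $F$ is \emph{satisfied}. The problem is to maximize the number of users satisfied at the end. An algorithm has ratio $\rho$ if it satisfies at least $1/\rho$ times the optimal number. The next two observations are essentially in \cite{AKV}.

\begin{proposition}\label{basic}
\textup{(i)} No schedule satisfies more than $\beta=m_F+2\lfloor m_A/2\rfloor$ users.

\textup{(ii)} If $F\ne\emptyset$, then after a maximal schedule some file of $F$ is held only by satisfied users.
\end{proposition}
\begin{proof}
Users holding $\emptyset$ or $F$ cannot exchange, and the others become satisfied two at a time. This gives (i). After a maximal schedule the sets form a chain. For (ii), take a file of $F$ missing from the largest unsatisfied set, or any file of $F$ if everyone is satisfied.
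\end{proof}

\section{Ring and Matching Algorithms}
Our main result is that, under Random Sampling, the bound $\beta$ is attained efficiently.

\begin{theorem}\label{main}
There is a randomized algorithm, with input $C_1,\dots,C_m$ and running time polynomial in $m$ and $n$, with the following property. Under Random Sampling, with probability $1-O(n^{-1/100})$, its schedule satisfies exactly $\beta$ users and is therefore optimal. The implied constant is independent of $m$ and of $p\in(0,1)$.
\end{theorem}

We begin with a deterministic building block, the \emph{Ring} algorithm. Seat a group of $g\ge2$ users around a circle. An \emph{arc} is a nonempty set of consecutively seated users. If $g$ is odd, two neighbors exchange first; one of them then retires and the other represents both seats. Pair off the remaining $2M$ users along the circle, where $M=\lfloor g/2\rfloor$, and let each pair exchange. This cuts the circle into consecutive arcs $P_j$, $j\in\mathbb Z_M$. Each has two seats, except that one has three if $g$ is odd.

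Say that the group is in \emph{state $\ell$} if the $2M$ users form $M$ couples and both members of couple $j$ hold exactly $F_{P_j\cup\dots\cup P_{j+\ell-1}}$. We have just reached state $1$. Suppose that $1\le d\le\ell$ and $\ell+d\le M$. To pass from state $\ell$ to state $\ell+d$, let the first member of couple $j$ exchange with the second member of couple $j+d$, for every $j$. These two users form the new couple $j$.

For even $h$ with $2\le h\le g$, the algorithm $\mathrm{Ring}(h)$ proceeds to state $h/2$, reaching a state $k\ge2$ recursively from state $\lceil k/2\rceil$. In particular, $\mathrm{Ring}(2M)$ gives $2M$ users all the files of the group. It remains to see when these exchanges are legal.

\begin{definition}[Separating Seating]
A seating is \emph{$L$-separating} if $F_A\not\subseteq F_B$ for all disjoint, adjacent arcs $A,B$ with $|B|\le\min\{3|A|,L\}$.
\end{definition}

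\begin{lemma}\label{ring}
If the seating is $L$-separating and $L\ge2\lceil h/4\rceil+(g\bmod2)$, then every exchange of $\mathrm{Ring}(h)$ is legal.
\end{lemma}
\begin{proof}
The exchanges leading to state $1$ involve disjoint, adjacent arcs of one or two seats, so they are legal. In a later step from $\ell$ to $\ell+d$, we have $d\ge\ell/2$ and $\ell\le\lceil h/4\rceil$. The partners hold $F_I$ and $F_J$ for arcs $I,J$ of size at most $2\ell+(g\bmod2)\le\min\{3\ell,L\}$. Since $\ell+d\le M$, the set $I\setminus J$ is an arc adjacent to $J$, of size at least $2d\ge\ell$. Hence $F_I\not\subseteq F_J$, and symmetrically $F_J\not\subseteq F_I$.
\end{proof}

\subsection{Estimates for Random Sampling}
For the rest of this section $n$ is sufficiently large, and all constants are absolute. An event is \emph{negligible} if its probability is at most $\exp(-n^\delta)$ for an absolute $\delta>0$. A union of polynomially many negligible events is negligible.

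Until Section~\ref{together} we condition on $V$. The sets of the proper users are then independent and identically distributed, and their law is invariant under permutations of $T$. A group of proper users is \emph{fixed} if it is chosen without looking at these sets.

Let $\theta\in[1/n,1-1/n]$ be the probability that a proper user lacks a given file. Define the \emph{covering scale} $s$ by $\theta^s=1/n$. It depends only on $n$ and $p$, and
\[
1\le s\le n\ln n,\qquad 1-\theta\le(\ln n)/s.
\]
For a fixed group $G$, a union bound gives
\begin{equation}\label{cover}
\Prob(F_G\ne T)\le n\theta^{|G|}\le n^{-0.02}\qquad\text{if }|G|\ge1.02s.
\end{equation}

The conditioning makes the files dependent, which we handle by negative association. A family of random variables is \emph{negatively associated} (NA) if any two nondecreasing functions of disjoint subfamilies have nonpositive covariance. We use three facts from \cite{JP}. A union of independent NA families is NA. Nondecreasing functions of disjoint subfamilies of an NA family are NA. For NA indicators, the probability that all equal $1$, or that all equal $0$, is at most the corresponding product of marginal probabilities. It is also immediate that complementing all the indicators in a family preserves NA.

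\begin{lemma}\label{est}
Let $A,B\subseteq V$ be fixed, nonempty and disjoint.
\begin{enumerate}
\item[(a)] If $|A|\ge sn^{-0.9}$ and $|B|\le\min\{4|A|,0.99s\}$, the event $F_A\subseteq F_B$ is negligible.
\item[(b)] If $|B|\le0.99s$, the event $F_B=T$ is negligible.
\item[(c)] If $X$ is $|F_B|$ or $|T\setminus F_B|$, then $\Prob(X\ge k)\le(e\,\E X/k)^k$ for every integer $k\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The file indicators of a proper user's set $C$ are NA. This is a special case of results in \cite{Pe}, and we include the short argument. Split $T$ into nonempty parts $T_1,T_2$, and let $\varphi,\psi$ be nondecreasing functions of $C\cap T_1$ and $C\cap T_2$. Given their sizes $Y$ and $Z$, these two sets are independent and uniform. The conditional means of $\varphi$ and $\psi$ are therefore nondecreasing functions $\bar\varphi(Y)$ and $\bar\psi(Z)$. Given $Y=y$, the variable $Z$ is a fixed binomial variable conditioned to lie in $[1-y,n-1-y]$, so it is stochastically nonincreasing in $y$. Thus
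\[
\operatorname{Cov}(\varphi,\psi)=\operatorname{Cov}\bigl(\bar\varphi(Y),\E[\bar\psi(Z)\mid Y]\bigr)\le0.
\]

Complement the indicators of the users in $B$. The closure properties then show that the indicators of $f\in F_A\setminus F_B$, for $f\in T$, are NA. Hence
\[
\Prob(F_A\subseteq F_B)\le\exp\bigl(-n\theta^{|B|}(1-\theta^{|A|})\bigr).
\]
Write $\theta^{|A|}=e^{-x}$, so that $x=|A|(\ln n)/s\ge n^{-0.9}$. The quantity $n\theta^{|B|}(1-\theta^{|A|})$ is at least $n^{0.01}/2$ if $x\ge1$, and at least $ne^{-4}x/2\ge e^{-4}n^{0.1}/2$ otherwise. This proves (a).

The indicators of $f\in F_B$ are also NA. So $\Prob(F_B=T)\le\exp(-n\theta^{|B|})\le\exp(-n^{0.01})$, which proves (b). A union bound over sets of $k$ files gives $\Prob(X\ge k)\le\binom nk(\E X/n)^k$, which proves (c).
\end{proof}

When users hold very few files, the set of one user may lie inside that of a neighbor. A local rearrangement repairs this.

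\begin{lemma}\label{seat}
Let $G\subseteq V$ be fixed, with $2\le|G|\le n^{13}$. In polynomial time one can find a seating of $G$ that is $0.98s$-separating with probability $1-O(n^{-1/2})$. Failure is negligible if $s\le n^{0.9}$ or $|G|\ge s/2$. If $s\le n^{0.9}$, the seating is the index order.
\end{lemma}
\begin{proof}
Start from the index order. Outside a negligible event, $F_A\not\subseteq F_B$ for all pairs of its arcs that meet the hypotheses of Lemma~\ref{est}(a). This settles the case $s\le n^{0.9}$.

Suppose that $s>n^{0.9}$, and let $b=\lceil n^{1/9}\rceil$. Then $1-\theta\le b/(10n)$. By Lemma~\ref{est}(c), outside a negligible event every user of $G$ has fewer than $b$ files. Two given users share a file with probability at most $n(1-\theta)^2\le b^2/n$. So if $|G|\le300b$, the sets are pairwise disjoint with probability $1-O(b^4/n)=1-O(n^{-1/2})$, and then any seating works. This case cannot occur when $|G|\ge s/2$.

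If $|G|>300b$, cut the circle into \emph{blocks} of consecutive seats, with sizes in $[b,2b)$. The \emph{window} of a block consists of the users within $100b$ seats of it, and has at most $202b$ members. \emph{Flag} a user who shares a file with another user in the window of its block.

Reveal the sets of a window one at a time. As long as all revealed sets have fewer than $b$ files, the next set meets their union with probability at most $202b^2(1-\theta)\le n^{-1/2}$. The probability that this happens at least $b/8$ times is at most $2^{202b}n^{-b/16}$, which is negligible. The same holds in the reverse order. Every flagged user meets an earlier or a later set, so we may assume that each block has fewer than $b/4$ flagged users. Permute each block so that its flagged users occupy its seats $4,8,12,\dots$. Now any four consecutive seats contain at most one flagged user.

Let $A,B$ be disjoint, adjacent arcs of the new seating, with $|B|\le\min\{3|A|,0.98s\}$.

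Suppose first that $|A|\le20b$. A user of $A$ and a user of $B$ were originally at most $84b$ seats apart, so they share no file unless both are flagged. If $A$ contains an unflagged user, that user's nonempty set is disjoint from $F_B$. Otherwise $A$ is a single flagged user. Then $|B|\le3$, so $B$ contains no flagged user. In both cases $F_A\not\subseteq F_B$.

Suppose next that $|A|>20b$. Let $A^-$ be the union of the blocks inside $A$, and let $B^+$ be the union of the blocks meeting $B$. These are disjoint arcs of the index order. They satisfy
\[
|A^-|\ge|A|-4b>16b\ge sn^{-0.9},\qquad |B^+|\le|B|+4b\le\min\{4|A^-|,0.99s\}.
\]
By the first paragraph $F_{A^-}\not\subseteq F_{B^+}$, and hence $F_A\not\subseteq F_B$.
\end{proof}

\subsection{Approximation ratio of $1$ when $N<n^{13}$}\label{few}
The \emph{Ring+Match} algorithm has a local phase, specified in Lemma~\ref{small}, and a \emph{matching phase}. In the matching phase we join two users if neither holds $T$ but the union of their sets is $T$. An exchange between such users is legal. We exchange along a maximum matching of this graph, and then extend the schedule arbitrarily to a maximal one.

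To analyze the matching phase, let $G_1,\dots,G_r\subseteq V$ be fixed disjoint groups, called \emph{clusters}, where $r\le n^{13}$. Each cluster has at most $200$ fixed subsets, called \emph{cores}, each of size at least $s/3$. Two clusters are \emph{compatible} if $F_K\cup F_{K'}=T$ for every core $K$ of the first and every core $K'$ of the second such that $|K|+|K'|\ge1.02s$.

\begin{lemma}\label{compat}
With probability $1-O(n^{-0.01})$, every cluster is incompatible with fewer than $r/10$ others.
\end{lemma}
\begin{proof}
If $r\le n^{0.005}$, then \eqref{cover} and a union bound show that all pairs are compatible with this probability. Let $r>n^{0.005}$, and fix a cluster $G_i$. By Lemma~\ref{est}(c), outside a negligible event each of its cores satisfies
\[
|T\setminus F_K|\le n^{0.005}\max\{1,n\theta^{|K|}\}.
\]
Condition on sets for $G_i$ with this property. If $K'$ is a core of another cluster and $|K|+|K'|\ge1.02s$, then
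\[
\Prob(F_K\cup F_{K'}\ne T)\le|T\setminus F_K|\,\theta^{|K'|}\le n^{0.005}\max\{n^{-1/3},n^{-0.02}\}=n^{-0.015}.
\]
Thus the other clusters are incompatible with $G_i$ independently, each with probability at most $n^{-0.01}$. At least $r/10$ of them are incompatible with probability at most $2^rn^{-r/1000}$, which is negligible. A union bound over $i$ completes the proof.
\end{proof}

We use Dirac's theorem \cite{Di}: a graph with $v\ge3$ vertices and minimum degree at least $v/2$ has a Hamilton cycle. For even $v$ it therefore has a perfect matching.

\begin{lemma}\label{match}
Assume the conclusion of Lemma~\ref{compat}, and suppose that
\begin{enumerate}
\item[(i)] the clusters contain an even number of users in total, at least four;
\item[(ii)] either $r=2$ and their sizes are equal, or $r\ge3$ and their sizes differ by a factor of at most two;
\item[(iii)] any two cores of different clusters have total size at least $1.02s$;
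\item[(iv)] every user in a cluster currently holds $F_K\ne T$ for some core $K$ of that cluster.
\end{enumerate}
Then the graph of the matching phase has a perfect matching on these users.
\end{lemma}
\begin{proof}
Users in compatible clusters are adjacent. If $r\le10$, all clusters are compatible and none contains more than half the users. If $r>10$, let $a$ be the smallest cluster size. A user has at least $a(0.9r-1)$ neighbors and at most $2a(1+r/10)$ non-neighbors, counting itself. The first number is the larger. In both cases Dirac's theorem applies.
\end{proof}

\begin{lemma}\label{small}
Let $2\le N<n^{13}$. There is a local phase, computable in polynomial time given $s$, with which Ring+Match makes $N'$ users obtain $F_V$ through exchanges, with probability $1-O(n^{-0.01})$.
\end{lemma}
\begin{proof}
All clusters below are chosen in index order and seated by Lemma~\ref{seat}. In each case we exclude a bounded number of events of probability $O(n^{-0.01})$ and polynomially many negligible events.

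\medskip\noindent\textbf{Case 1: $N\in\{2,3\}$.} The local phase is empty. The sets are pairwise incomparable, by \eqref{cover} and properness if $s\le1.95$, and by Lemma~\ref{seat} otherwise. So no user of $V$ starts with $F_V$. By Proposition~\ref{basic}(ii), applied to $V$, one of them holds $F_V$ after any maximal schedule. The exchange that achieved this gave $F_V$ to two users.

\medskip\noindent\textbf{Case 2: $4\le N'<1.02s$.} Run $\mathrm{Ring}(N')$ on $V$. For even $N'\ge4$ we have $2\lceil N'/4\rceil+1\le5N'/6<0.98s$, so Lemma~\ref{ring} applies.

\medskip\noindent\textbf{Case 3: $N'\ge\max\{4,1.02s\}$.} Set the last user aside if $N$ is odd. We show that the other $N'$ users can obtain $T$. There are five ranges of $s$. The first is the main one, and the others deal with rounding when $s$ is bounded.

\smallskip\noindent\emph{(a) $s>100$.} If $N'\le1.9s$, run $\mathrm{Ring}(N')$. It is legal because $2\lceil N'/4\rceil\le0.96s$, and it delivers $T$ by \eqref{cover}.

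Otherwise let $r=\lceil N'/(0.9s)\rceil\ge3$, so that $0.6s<N'/r\le0.9s$. Form $r$ clusters whose sizes are even and as equal as possible. These sizes lie in $[0.58s,0.92s]$. Run $\mathrm{Ring}(|G_i|)$ in each cluster $G_i$, and take $G_i$ as its only core. The exchanges are legal by Lemmas~\ref{ring} and~\ref{seat}, and $F_{G_i}\ne T$ by Lemma~\ref{est}(b). Lemma~\ref{match} now applies.

\smallskip\noindent\emph{(b) $s\in[2.05,3.9]\cup[4.1,100]$.} Let $H$ be the largest even integer not exceeding $0.98s$. In the first interval $H=2$. In the second, $H\ge4$ and so $H\ge\frac23(H+2)>0.65s$. In both, $2H\ge1.02s$.

If $N'<3H$, run $\mathrm{Ring}(h)$ with $h=\min\{N',2H\}$. It is legal because $2\lceil h/4\rceil\le H$. Each user ends with the files of one of boundedly many fixed arcs of size $h\ge1.02s$, and so holds $T$ by \eqref{cover}.

If $N'\ge3H$, form $\lfloor N'/H\rfloor$ clusters with even sizes in $[H,2H)$, and run $\mathrm{Ring}(H)$ in each. The cores are the arcs of size $H$, of which there are fewer than $200$ per cluster. Lemmas~\ref{ring}, \ref{est}(b) and~\ref{match} apply as in (a).

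\smallskip\noindent\emph{(c) $3.9<s<4.1$.} If $N'=4$, run $\mathrm{Ring}(4)$ and use \eqref{cover}.

If $N'\ge8$, form clusters of four users and at most one cluster of two. In a cluster $\{x,y,z,w\}$, perform $x\leftrightarrow y$, $x\leftrightarrow z$ and $y\leftrightarrow w$, and take the cores $\{x,y,z\}$ and $\{x,y,w\}$. The users of a cluster of two exchange with each other and form its core. By Lemma~\ref{est}(a),(b), these exchanges are legal and nobody obtains $T$. Cores of different clusters have total size at least $5>1.02s$, so Lemma~\ref{match} applies.

If $N'=6$, form two triples $\{x,y,z\}$ and perform $x\leftrightarrow y$ and $x\leftrightarrow z$ in each. Again these exchanges are legal and nobody obtains $T$. Match the users across the triples so that the two users in the role of $y$ do not meet. Each matched pair holds the files of at least five fixed users, and hence all of $T$ by \eqref{cover}.

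\smallskip\noindent\emph{(d) $1.95<s<2.05$.} The clusters are $r=N'/2$ pairs. The cores of a pair are the pair itself and its two singletons. Call a pair $G_i$ \emph{open} if $F_{G_i}\ne T$. Exchange within the open pairs only, which is legal by Lemma~\ref{est}(a). None of the $N'$ users now holds $T$. In the graph of the matching phase, the two users of a non-open pair are adjacent. Also, since $3>1.02s$, all four edges between two compatible pairs are present whenever one of the pairs is open. Thus the users of any two compatible pairs have a perfect matching.

By Lemma~\ref{compat} and Dirac's theorem, the compatibility graph on the pairs is a single edge or has a Hamilton cycle. If $r$ is even, it has a perfect matching and we are done. If $r$ is odd and some pair is not open, match that pair internally and use a perfect matching of the remaining path. If $r$ is odd and all pairs are open, match the first user of each pair with the second user of the next pair on the cycle.

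\smallskip\noindent\emph{(e) $s\le1.95$.} The local phase is empty. Each user is a cluster and its own core. Since $2>1.02s$ and proper users do not hold $T$, Lemma~\ref{match} applies.
\end{proof}

\subsection{Approximation ratio of $1$ when $N\ge n^{13}$}\label{many}
When $N$ is unrestricted, very atypical users and clusters do occur, and the union bounds above fail. We use instead the fact that two sets of the same size are either equal or incomparable. Their holders can therefore always be brought to the union.

The \emph{Pool+Match} algorithm has three steps.
\begin{enumerate}
\item[\textbf{(i)}] Each proper user independently chooses a uniformly random file that it lacks. Those who choose $a$ form \emph{pool $a$}, which starts as a single list in index order.
\item[\textbf{(ii)}] Repeat the following $t=\lceil5\log_{3/2}n\rceil$ times. In every list, pair off the users whose sets have the same size, in list order. At most one user of each size is unpaired and drops out of the list. Paired users exchange unless their sets are already equal. Replace the list by two lists, containing the first and the second members of the pairs, in the same order.
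\item[\textbf{(iii)}] Run the matching phase on all proper users.
\end{enumerate}
Call a user of pool $a$ \emph{ready} if it holds exactly $T\setminus\{a\}$ after step (ii).

\begin{lemma}\label{ready}
If $N\ge n^{13}$, then with probability at least $1-1/n$ all but at most $2N/n^2$ proper users are ready.
\end{lemma}
\begin{proof}
The number of users who drop out is at most $n^22^t\le2n^{10.6}\le N/n^2$.

After any round, all lists of a pool carry the same sequence of sets. Condition on the pools and on all set sizes so far. We claim that the sets in one list of pool $a$ are independent, and uniform among the subsets of $T\setminus\{a\}$ of their sizes. This holds initially by symmetry. The pairing depends only on sizes, so the unions formed by different pairs of the list are independent and have laws invariant under permutations of $T\setminus\{a\}$. Conditioning on their sizes restores the claim for the next round.

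Give a set of size $k\ge1$ the weight $w(k)=(n-1-k)/k$. A pair of sets of size $k$ has a union of size $k+Z$, where $0\le Z\le k$ and $\E Z=kx$, with $x=1-k/(n-1)$. Using $1/(1+y)\le1-y/2$ for $y\in[0,1]$, we get the two bounds
\begin{align*}
\E\,w(k+Z)&\le\frac{\E(n-1-k-Z)}{k}=x\,w(k),\\
\E\,w(k+Z)&\le w(k)\,\E\Bigl(1-\frac{Z}{2k}\Bigr)=\Bigl(1-\frac x2\Bigr)w(k).
\end{align*}
Since $\min\{x,1-x/2\}\le2/3$, each round multiplies the expected total weight in the lists by at most $2/3$. The initial weight is at most $nN$, so the expected final weight is at most $N/n^4$. A listed user who is not ready has weight at least $1/n$. By Markov's inequality, there are more than $N/n^2$ such users with probability at most $1/n$.
\end{proof}

\begin{lemma}\label{large}
If $N\ge n^{13}$, then with probability $1-O(1/n)$ Pool+Match makes $N'$ users obtain $T$ through exchanges.
\end{lemma}
\begin{proof}
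By symmetry, each pool size is binomial with parameters $N$ and $1/n$. By the Chernoff bound, all pool sizes lie in $[N/(2n),2N/n]$ outside a negligible event. Assume also the conclusion of Lemma~\ref{ready}. Every pool then has at least $N/(2n)-2N/n^2\ge2N/n^2$ ready users.

A user who is not ready holds some file $a$ and does not hold $T$. It is therefore adjacent to every ready user of pool $a$. There are enough ready users to match all the non-ready users greedily.

At least $N-4N/n^2$ ready users remain, and any two from different pools are adjacent. Omit one of them if $N$ is odd. No pool contains more than half of the rest, so Dirac's theorem gives a perfect matching on them.
\end{proof}

\subsection{One algorithm for all $m$ and $p$}\label{together}
We now drop the conditioning on $V$. A user who starts with $T$ cannot exchange, so we must check that the proper users do not depend on such users for any file.

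\begin{lemma}\label{whole}
Under Random Sampling, $\Prob(N\ge2\text{ and }F_V\ne F)=O(n^{-0.02})$.
\end{lemma}
\begin{proof}
If $F_V\ne F$, then $F_V\ne T$ and some user starts with $T$. By \eqref{cover}, outcomes with $N\ge1.02s$ contribute at most $n^{-0.02}$.

Outcomes with $2\le N<1.02s$ exist only if $s>1.96$, in which case $n\theta\ge n^{0.48}$. Now $n\theta$ is the mean of a $\mathrm{Bin}(n,q)$ variable conditioned to lie in $[1,n-1]$. This is at most its mean conditioned on being positive, which is at most $1+nq$. So a nonempty user starts with $T$ with probability
\[
\frac{p^n}{1-q^n}\le p^{n-1}\le e^{-(n-1)q}\le\exp(2-n^{0.48}).
\]
In the outcomes under consideration, one of the first $\lceil1.02s\rceil$ nonempty users starts with $T$. Since $s\le n\ln n$, this event is negligible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If $N\ge n^{13}$, run Pool+Match. Otherwise, the local phase of Lemma~\ref{small} depends on $s$ only through the choice of case, the choice of seating rule, and one integer $H\le100$ or $r\le N$. Try all these polynomially many possibilities, and discard those that are undefined or contain an illegal exchange. Follow each of the others with the matching phase, and return the best schedule. This takes polynomial time and does not use $p$.

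Every user counted by $m_A$ is proper, so $m_A\le N$. If $N\le1$, then $\beta=m_F$ and the empty schedule attains it. If $N\ge2$, apply Lemmas~\ref{small}, \ref{large} and~\ref{whole}. Outside an event of probability $O(n^{-0.01})$, they show that $N'\ge2\lfloor m_A/2\rfloor$ users obtain $F$ through exchanges, in addition to the $m_F$ who start with it. Proposition~\ref{basic}(i) gives equality with $\beta$, and optimality.
\end{proof}

The theorem also locates the smallest download probability at which nearly everyone obtains the complete universe.

\begin{corollary}\label{threshold}
Under Random Sampling, let $n\to\infty$, with $m\ge2$ and $p$ depending arbitrarily on $n$. If $nq^m\to0$ and $mq^n\to0$, then with probability tending to $1$ the algorithm gives $T$ to at least $m-1$ users. If $nq^m\to\infty$ or $mq^n\to\infty$, then with probability tending to $1$ no schedule does so.
\end{corollary}
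\begin{proof}
The number of files outside $F$ is binomial with mean $nq^m$, and the number of empty users is binomial with mean $mq^n$. If both numbers are zero, then $F=T$ and $\beta\ge m-1$. If either mean diverges, then with probability tending to $1$ some file is unavailable or at least two users are empty.
\end{proof}

Theorem~\ref{main} also holds in the model of \cite{AKV,AK}, where the $C_i$ are independent uniform $k$-subsets of $T$ with $1\le k\le n-1$. There $V=U$, so Lemma~\ref{whole} is not needed. The rest of the proof uses only independence, symmetry and negative association. The last of these follows as in Lemma~\ref{est}, with $Z=k-Y$.

\section{Hardness for Arbitrary Initial Sets}
In \cite{PBV}, a ratio of $2$ is obtained for arbitrary initial sets under a splitting condition. We show that some assumption on the instance is needed for any such guarantee, unless $\mathrm{FPT}=\mathrm{W}[1]$.

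The \emph{Grundy covering number} $\gamma(\mathcal A)$ of a set family $\mathcal A$ is the greatest length of a sequence of its members in which each contains an element outside all the earlier ones. Scheffler \cite{Sc} proved that deciding whether $\gamma(\mathcal A)\ge k$ is $\mathrm W[1]$-hard with parameter $k$.

\begin{lemma}\label{grundy}
Let $f$ be a file outside all members of $\mathcal A$, and let $\ell\ge1$. Take one user with the set $\{f\}$, and $2^\ell$ users with the set $A$ for each $A\in\mathcal A$. The optimum is at most $2^{\gamma(\mathcal A)}$. If $\gamma(\mathcal A)\ge\ell$, it is at least $2^\ell$.
\end{lemma}
\begin{proof}
For a set $X$, let $\gamma_X$ be the greatest length of a sequence in $\mathcal A$ in which each member contains an element outside $X$ and the earlier members. Consider the sum of $2^{\gamma_X}$ over the current sets $X$ of the holders of $f$. Initially it equals $2^{\gamma(\mathcal A)}$.

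Suppose that a holder of $X\ni f$ exchanges with a holder of $Y$. The set $Y\setminus\{f\}$ is a union of members of $\mathcal A$, and one of these is not contained in $X$. Placing it before a longest sequence for $X\cup Y$ gives $\gamma_X\ge\gamma_{X\cup Y}+1$. So the sum never increases, and at most $2^{\gamma(\mathcal A)}$ users ever hold $f$.

Conversely, let $A_1,\dots,A_\ell$ be a sequence as in the definition of $\gamma(\mathcal A)$. In round $j$, the $2^{j-1}$ holders of $\{f\}\cup A_1\cup\dots\cup A_{j-1}$ exchange with distinct unused holders of $A_j$. These exchanges are legal. After $\ell$ rounds, every file of $F$ has at least $2^\ell$ holders. Extend the schedule to a maximal one and apply Proposition~\ref{basic}(ii).
\end{proof}

\begin{theorem}\label{hard}
Let $\omega$ be a computable, nondecreasing, unbounded function from positive integers to positive integers. Unless $\mathrm{FPT}=\mathrm W[1]$, no deterministic polynomial-time algorithm has ratio $m^{1/\omega(m)}$ on all instances with $m$ sufficiently large. In particular, no such algorithm has a ratio that is constant or polylogarithmic in $m$.
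\end{theorem}
\begin{proof}
Take a nonempty family $\mathcal A$ and $k\ge1$. Let $\nu\ge2$ be the maximum of $2$, the number of its sets and the number of its elements. Put $c=\lceil(\log_2\nu)/k\rceil$, so that $c\le\nu\le2^{ck}\le2^k\nu$. The union of $c$ copies of $\mathcal A$ on disjoint ground sets has Grundy covering number $c\gamma(\mathcal A)$. Apply Lemma~\ref{grundy} to this union, with $\ell=ck$. The instance has at most $\nu^2+1$ files, and
\[
\nu\le m\le2\nu^22^{ck}\le\min\{2^{k+1}\nu^3,\;2^{4ck}\}.
\]
Its optimum is at least $2^{ck}$ if $\gamma(\mathcal A)\ge k$, and at most $2^{c(k-1)}$ otherwise. The gap is $2^c\ge m^{1/(4k)}$.

If $m$ is sufficiently large and $\omega(m)>4k$, the supposed algorithm distinguishes the two cases in time $2^{O(k)}\nu^{O(1)}$. Otherwise $\nu$ is bounded by a computable function of $k$, and we use exhaustive search. This is a fixed-parameter algorithm for a $\mathrm W[1]$-hard problem.
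\end{proof}

\section{Conclusions and Future Work}
Under Random Sampling with many files, with high probability the only obstacles to satisfying everyone are empty users and parity. An optimal schedule can then be found in polynomial time, whatever the number of users and the download probability. The result is asymptotic in $n$, and we have not optimized its constants or the exponent $1/100$.

Our algorithm is centralized, and it would be useful to know whether a decentralized rule can also attain $\beta$. Two further questions are the behavior when users download with different probabilities, and the best polynomial-time ratio for arbitrary initial sets.

\end{document}
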